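# On Small Success Probabilities and Side Information in Robust Gaussian Process Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the search for a robust maximizer of a function on $[0,1]^d$ with bounded Reproducing Kernel Hilbert Space (RKHS) norm, where samples are noisy and an adversary may move the returned point within a Euclidean ball. At high confidence, this is known to cost about as many samples as finding an ordinary maximizer, say $T^*$. The lower bound of Cai and Scarlett (2021) covers success probabilities above $\frac23$, and we determine what happens below that level. For the Matérn and squared exponential kernels, success probability $p$ costs $\Theta(p^{1/d}T^*)$ samples in the robust problem, against $\Theta(pT^*)$ in the standard one. This holds nearly down to the value of $p$ at which the standard problem needs only $O(\sigma^2/\epsilon^2)$ samples. The same gap appears at high confidence when side information is available: the best hint taking $L$ values divides the robust cost by $\Theta(L^{1/d})$, and the standard cost by $\Theta(L)$. Thus, for every $d\ge2$, robustness can make optimization polynomially harder.

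## 1 Introduction

In non-Bayesian Gaussian process (GP) bandit optimization, one seeks to maximize an RKHS function from noisy evaluations. The problem is now well understood, through both upper bounds (Srinivas et al., 2010; Valko et al., 2013; Li & Scarlett, 2022) and algorithm-independent lower bounds (Bull, 2011; Scarlett et al., 2017; Iwazaki, 2026; Ma & Scarlett, 2026).

Bogunovic et al. (2018) introduced a robust variant in which the final point is adversarially perturbed, and gave a lower bound for algorithms that succeed with probability close to one. Cai and Scarlett (2021) extended it to success probabilities above $\frac23$, and Ma et al. (2026) gave a near-matching upper bound. All of these bounds scale as in the standard problem, which suggests that robustness comes at no cost.

In this paper, we ask how far the success probability in the lower bound can be reduced, and find that the answer separates the two problems. Our contributions are the following:

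- We show that a fraction $q$ of the usual sample budget yields success probability $O(q^d)$ in the robust problem, whereas it yields $\Theta(q)$ in the standard problem. The proof hides $d+1$ dependent spikes, and uses a new change-of-measure lemma to show that their detection probabilities multiply.
- We extend the lower bound of Cai and Scarlett, with its $\log\frac1\delta$ factor, to algorithms that receive an arbitrary hint about the function. Up to constants, one bit of advice halves the standard sample complexity, but it takes $d$ bits to halve the robust one.
- We give an algorithm matching both lower bounds up to constant factors.

To our knowledge, these are the first results in which robust GP optimization is harder than standard GP optimization by more than a constant factor. The existing results that we use are stated in Appendix A.

## 2 Problem Setup

We describe the settings below, along with the existing bounds for each. Table 1 summarizes the results.

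| | Standard | Robust: existing lower bound | Robust: this paper |
|---|---|---|---|
| Success probability $p\le\frac23$ | $\Theta(pT^*)$ | None proved | $\Theta(p^{1/d}T^*)$ |
| $L$-valued hint, error probability $\delta$ | $\Theta\big(L^{-1}T^*\log\frac1\delta\big)$ | Only for $L=1$ | $\Theta\big(L^{-1/d}T^*\log\frac1\delta\big)$ |

*Table 1. Samples needed for $\epsilon$-optimality when $\frac1p$ and $L$ are at most $M/(\log M)^{5d}$. Both $M$ and $T^*$ are defined in (1).*

### 2.1 Standard and Robust Settings

Let $D=[0,1]^d$. Let $k$ be either the Matérn kernel with smoothness $\nu>0$ and length-scale $l$, or the squared exponential (SE) kernel $\exp(-\|x-x'\|^2/(2l^2))$. The unknown function lies in $\mathcal F_k(B)=\{f:\|f\|_k\le B\}$, so $|f|\le B$.

An algorithm, possibly adaptive and randomized, chooses $x_1,\dots,x_T\in D$. It observes $y_t$, equal to $f(x_t)$ plus independent $N(0,\sigma^2)$ noise, and finally returns $x^{(T)}\in D$. Writing $\mathbb B(x,\xi)$ for the closed Euclidean ball, the robust objective is
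$$F(x)=\min_{z\in D\cap\mathbb B(x,\xi)}f(z).$$
The algorithm *succeeds* if $F(x^{(T)})\ge\max_DF-\epsilon$. The *robust setting* has a fixed $\xi\in(0,\frac12)$, and the *standard setting* has $\xi=0$.

Our bounds are expressed through
$$M=\begin{cases}(B/\epsilon)^{d/\nu}&\text{(Matérn)},\\[1mm] \Big(\dfrac{\log(B/\epsilon)}{\log\log(B/\epsilon)}\Big)^{d}&\text{(SE)},\end{cases}\qquad\qquad T^*=\frac{\sigma^2M}{\epsilon^2}.\tag{1}$$
The positive constants $C,c$ and all implied constants depend only on $(d,l,\nu,\xi)$, and $\epsilon/B$ is assumed sufficiently small in terms of these. For the upper bounds only, we also assume
$$\sigma^2/\epsilon^2\ge(\log(B/\epsilon))^{d+2},\tag{2}$$
which holds for fixed $(B,\sigma)$ as $\epsilon\to0$.

**Existing bounds.** Up to logarithmic factors, $T^*$ is the high-confidence sample complexity in both settings (Scarlett et al., 2017; Cai & Scarlett, 2021; Ma et al., 2026). The SE value of $M$ appears in the standard lower bounds of Iwazaki (2026) on the sphere, and of Ma and Scarlett (2026) on the cube.

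### 2.2 Small Success Probability

Let $T_{\rm rob}(p)$ and $T_{\rm std}(p)$ be the least $T$ for which some algorithm succeeds with probability at least $p$ on every $f\in\mathcal F_k(B)$.

**Existing lower bound.** The proof of Cai and Scarlett (2021, Thm. 4) applies when $p>\frac23$. Their discussion also mentions $p=0.01$, but their function class cannot give this. In its idealized form (their Section 4.7), one point is optimal for the base function and a second point is optimal for all the others. A coin toss therefore succeeds with probability $\frac12$ using no samples.

### 2.3 Side Information

Here, before sampling, the algorithm receives a *hint* in $\{1,\dots,L\}$ that may be any function of $f$. Let $T_{\rm rob}(L,\delta)$ and $T_{\rm std}(L,\delta)$ be the least $T$ for which some hint function and algorithm succeed with probability at least $1-\delta$ on every $f\in\mathcal F_k(B)$. Guessing the hint uniformly shows that, in either setting,
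$$T(p)\le T(L,\delta)\qquad\text{whenever }p\le(1-\delta)/L.\tag{3}$$

**Existing lower bound.** The bound of Cai and Scarlett concerns $L=1$. As just noted, a single bit of advice solves their idealized class.

## 3 Main Results

### 3.1 Two Change-of-Measure Lemmas

Both lower bounds come from a general model of several hidden components. Let $b$ be a known function on $D$, and let $\mathcal G_1,\dots,\mathcal G_J$ be finite indexed families of functions with
$$\sum_{g\in\mathcal G_i}g(x)^2\le2\sigma^2\kappa\qquad\text{for all }i\text{ and }x.\tag{4}$$
An *instance* consists of components $G_i\in\mathcal G_i$ and a target set $U$. The algorithm samples $b+\sum_iG_i$ and tries to return a point of $U$. For $I\subseteq\{1,\dots,J\}$, write $G_I=(G_i)_{i\in I}$.

Let $\pi$ be a finitely supported prior on instances. We assume that, for some $s\in\{1,\dots,J\}$ and $A,u,v>0$, all $g_I$ and $x$ satisfy
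$$\pi[G_I=g_I]\le Au^s\qquad\text{if }|I|=s,\tag{5}$$
$$\pi[G_I=g_I,\ x\in U]\le Au^{|I|}v^{s-|I|}\qquad\text{if }|I|<s.\tag{6}$$
Informally, $s$ components are needed to locate the target, and each missing one costs a factor $v$. The components need not be independent.

**Lemma 1** *(Several Hidden Components).* *Assume (4)–(6), and suppose that the members of $\mathcal G_i$ vanish outside $D_i$, for pairwise disjoint sets $D_1,\dots,D_J$. Then, for an instance drawn from $\pi$, every algorithm satisfies*
$$\mathbb P[x^{(T)}\in U]\le4^JA\,(7u\kappa T+v)^s.$$

**Lemma 2** *(Hidden Components with a Hint).* *Assume (4)–(6), let $\lambda=(2AL)^{1/s}$, and suppose that $\lambda v\le\frac16$ and $\delta\le\frac13$. If an algorithm attains $x^{(T)}\in U$ with probability at least $1-\delta$ on each instance in a set of prior mass at least $\frac1L$, then*
$$J^2\lambda u\kappa T\ge\tfrac15\log\tfrac1\delta.$$

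### 3.2 Robust Setting

**Theorem 1** *(Lower Bound – Small Success Probability).* *Fix $\xi\in(0,\frac12)$. For every $T\ge0$ and every algorithm, there is an $f\in\mathcal F_k(B)$ on which the success probability is at most*
$$C\Big(\Big(\frac{T}{T^*}\Big)^d+\frac1M\Big).$$

**Theorem 2** *(Lower Bound – Side Information).* *Fix $\xi\in(0,\frac12)$. For $1\le L\le cM$ and $\delta\in(0,\frac13]$,*
$$T_{\rm rob}(L,\delta)=\Omega\big(L^{-1/d}\,T^*\log\tfrac1\delta\big).$$

**Theorem 3** *(Matching Upper Bound).* *Fix $\xi\in(0,\frac12)$ and assume (2). For $1\le L\le M/(\log M)^{5d}$ and $\delta\in(0,\frac13]$,*
$$T_{\rm rob}(L,\delta)=O\big(L^{-1/d}\,T^*\log\tfrac1\delta\big).$$

Combining Theorems 1 and 3 through (3), with $\delta=\frac13$ and $L=\lfloor\frac2{3p}\rfloor$, gives
$$T_{\rm rob}(p)=\Theta\big(p^{1/d}\,T^*\big)\qquad\text{for}\quad\frac{(\log M)^{5d}}M\le p\le\frac23.$$
In particular, the scaling $T^*$ does hold at every constant success probability, as Cai and Scarlett indicated. The lower bound extends down to $p=C/M$, and by monotonicity it is tight to within $O((\log M)^5)$ in the remaining range.

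The term $1/M$ in Theorem 1 cannot be dropped in general. For $\nu<1$, both $f$ and $F$ are $\nu$-Hölder with constant $O(B)$, so a uniformly random point succeeds with probability $\Omega(1/M)$. In that case, $M^{-1/d}T^*$ samples improve on blind guessing by at most a constant factor.

### 3.3 Standard Setting

For comparison, we record the standard rates, which are those expected of $M$ independent arms.

**Theorem 4** *(Standard Setting).* *Assume (2). For $C/M\le p\le\frac23$, $1\le L\le cM$ and $\delta\in(0,\frac13]$,*
$$T_{\rm std}(p)=\Theta(pT^*),\qquad T_{\rm std}(L,\delta)=\Theta\big(L^{-1}T^*\log\tfrac1\delta\big).$$

The ratio between the robust and standard complexities thus reaches order $M^{1-1/d}$, which is $(B/\epsilon)^{(d-1)/\nu}$ for the Matérn kernel. We mention two consequences at ordinary confidence levels.

- **Parallel runs.** Suppose that $R\le cM$ runs share no observations, and at least one must succeed with probability $\frac23$. Executing a randomly chosen run succeeds with probability at least $\frac2{3R}$. The budget per run must therefore be $\Omega(R^{-1/d}T^*)$ in the robust setting, while $O(T^*/R)$ suffices in the standard setting.
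- **Warm starts.** A robust maximizer rounded to precision $\rho\ge CM^{-1/d}$ is a hint with $L=O(\rho^{-d})$. Even with it, $\Omega(\rho T^*)$ samples are needed.

## 4 Mathematical Analysis and Proofs

### 4.1 Preliminaries

The following lemma is proved in Appendix B.

**Lemma 3** *(Spikes).* *There is a width $w=\Theta(M^{-1/d})$ such that each $z\in D$ has a function $g_z$ with $\|g_z\|_k\le\frac B{d+2}$, $g_z(z)=2\epsilon$, and*
$$0\le g_z(x)\le C\epsilon\,(1+\|x-z\|/w)^{-2d}\qquad(x\in D).$$

Summing over the lattice gives $\sum_{z\in w\mathbb Z^d\cap D}g_z(x)^2\le C\epsilon^2$. Hence, families of lattice spikes satisfy (4) with $\kappa=C\epsilon^2/\sigma^2$.

Our hard functions have a plateau and negative spikes, as do those of Cai and Scarlett. The difference is that we place $d+1$ spikes just outside a ball of radius $\xi$, so that the ball can barely move without touching one.

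Let $o$ be the center of $D$, and let $n_1,\dots,n_{d+1}$ be the unit vertex vectors of a regular simplex centered at the origin. They sum to zero, and any $d$ of them form a basis. By compactness, there is a $\gamma\in(0,1]$ such that every unit vector $e$ satisfies
$$\max_i\langle e,n_i\rangle\ge\gamma,\qquad\max_{i\in I}|\langle e,n_i\rangle|\ge\gamma\quad\text{whenever }|I|=d.\tag{7}$$
Fix a constant $\eta\in(0,\gamma\xi/10]$ with $\xi+3\eta<\frac12$, and a large constant $K\ge2\sqrt d$. The prior $\pi$ is defined as follows.

- **Plateau.** By universality (Appendix A), there is a fixed RKHS function $b_0\le0$ on $D$ with $b_0\ge-\frac14$ on $\mathbb B(o,\xi+\eta)$, and with $b_0(x)\le-2$ whenever $\|x-o\|\ge\xi+2\eta$. Set $b=\epsilon b_0$. Since $\epsilon/B$ is small, $\|b\|_k\le\frac B{d+2}$.
- **Center.** Draw $X$ uniformly from $w\mathbb Z^d\cap\mathbb B(o,\eta)$.
- **Spikes.** Independently, draw each $V_i$ uniformly from
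$$\{z\in w\mathbb Z^d\cap\mathbb B(\xi n_i,\eta):\ \xi+Kw\le\|z\|\le\xi+2Kw\}.$$
Set $Z_i=X+V_i$, so that $Z_i\in\mathbb B(o+\xi n_i,2\eta)\subset D$.
- **Function.** Set $f=b-\sum_{i=1}^{d+1}g_{Z_i}$, which lies in $\mathcal F_k(B)$.

There are $\Omega(w^{-d})$ possible values of $X$. There are $\Omega(w^{1-d})$ possible values of each $V_i$. Indeed, the points $z\in\mathbb B(\xi n_i,\eta/2)$ with $|\|z\|-\xi-\frac32Kw|\le Kw/4$ fill volume $\Omega(w)$, and each rounds to an admissible lattice point.

**Lemma 4** *(Properties of the Class).* *For some constant $C_1$, every successful output lies in $U=\mathbb B(X,C_1w)$. The components $G_i=-g_{Z_i}$ and this target satisfy (5)–(6) with $J=d+1$, $s=d$, $u=w^d$, $v=w$ and $A=O(1)$.*

*Proof.* The ball $\mathbb B(X,\xi)$ lies in $\mathbb B(o,\xi+\eta)$ and is at distance at least $Kw$ from each $Z_i$. For large $K$, Lemma 3 gives $F(X)\ge-\epsilon/2$. For the first claim, it therefore suffices to show that $F(x)\le-2\epsilon$ for $x\notin U$.

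Suppose that $\|x-o\|\ge2\eta$. Then $\mathbb B(x,\xi)$ contains a point of $D$ at distance at least $\xi+2\eta$ from $o$: either $x$ itself, or the point at exactly that distance on the ray from $o$ through $x$. Hence $F(x)\le-2\epsilon$.

Otherwise, $t=\|x-X\|\le3\eta$. By (7), some $i$ has $\langle x-X,V_i\rangle\ge(\gamma\xi-\eta)t$, and so
$$\|x-Z_i\|^2\le(\xi+2Kw)^2-2(\gamma\xi-\eta)t+3\eta t\le(\xi+2Kw)^2-\gamma\xi t.$$
This is at most $\xi^2$ when $t\ge C_1w$, and then $F(x)\le f(Z_i)\le-2\epsilon$.

Next, each value of $(X,Z_I)$ has probability at most
$$Cw^{d+(d-1)|I|}=Cu^{|I|}v^{d-|I|}.$$
Only $O(1)$ values of $X$ have $x\in U$, which proves (6).

For (5), let $|I|=d$, and let $x,x'$ be two values of $X$ compatible with $Z_I=z_I$. For each $i\in I$,
$$2\big|\big\langle x-x',\,z_i-\tfrac{x+x'}2\big\rangle\big|=\big|\|z_i-x\|^2-\|z_i-x'\|^2\big|\le Cw.$$
By convexity, $z_i-\frac{x+x'}2\in\mathbb B(\xi n_i,\eta)$. By (7), the left side is then at least $2(\gamma\xi-\eta)\|x-x'\|$ for some $i\in I$. Thus $\|x-x'\|=O(w)$, and again only $O(1)$ values of $X$ contribute. ∎

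### 4.2 Robust Setting – Small Success Probability

*Proof of Lemma 1.* Let $\mathbb E_0$ denote expectation when the algorithm samples $b$. We include the algorithm's internal randomness in the history at time zero. For a component $g$, define
$$\Lambda_t(g)=\exp\Big(\sum_{j\le t}\frac{2g(x_j)(y_j-b(x_j))-g(x_j)^2}{2\sigma^2}\Big),\qquad\tau(g)=\inf\{t:\Lambda_t(g)\ge2\}.$$
We say that $g$ is *detected* at time $\tau(g)$. Since the $D_i$ are disjoint, $\prod_{i\in I}\Lambda_t(g_i)$ is the likelihood ratio of $b+\sum_{i\in I}g_i$ against $b$. In particular, it is a martingale under $\mathbb E_0$. Define
$$\Delta(g_I)=\prod_{i\in I}\Lambda_T(g_i)\,\mathbf 1\{\tau(g_i)\le T\}.$$

**Step 1: Detection probabilities multiply.** We claim that, for every $I$,
$$\sum_{g_I}\mathbb E_0[\Delta(g_I)]\le(7\kappa T)^{|I|}.\tag{8}$$
Let $\Phi(a)=a-1-\log a$. Then $\Phi\ge0$, and $\Phi(a)\ge a/7$ for $a\ge2$. Put
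$$\Psi_t(g)=\Phi\big(\Lambda_{t\wedge\tau(g)}(g)\big)\,\frac{\Lambda_t(g)}{\Lambda_{t\wedge\tau(g)}(g)},\qquad W_t^i=\sum_{g\in\mathcal G_i}\Psi_t(g).$$
These processes are nonnegative and start at zero.

If $\tau(g)>t$, the conditional mean of $\Psi_{t+1}(g)-\Psi_t(g)$ equals $g(x_{t+1})^2/(2\sigma^2)$. If $\tau(g)\le t$, it equals zero. By (4), each $W^i$ therefore has conditional drift at most $\kappa$.

Moreover, $W^i$ can change in round $t+1$ only if $x_{t+1}\in D_i$. This holds for at most one $i$, which is determined by the history. Hence $a_t(I)=\mathbb E_0\big[\prod_{i\in I}W^i_t\big]$ satisfies
$$a_{t+1}(I)\le a_t(I)+\kappa\sum_{i\in I}a_t(I\setminus\{i\}),\qquad a_t(\emptyset)=1.$$
Induction on $t$ gives $a_t(I)\le(\kappa t)^{|I|}$. Since $\Lambda_T(g)\mathbf 1\{\tau(g)\le T\}\le7\Psi_T(g)$, we obtain (8).

**Step 2: Fewer than $s$ detections.** Fix $I$ with $|I|<s$. Consider the event that $x^{(T)}\in U$ and the true components detected by time $T$ are exactly those in $I$. On this event, $\Lambda_T(G_i)<2$ for $i\notin I$.

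When $b$ is sampled, the history is independent of the instance. Changing measure and using (6) and (8), we find that the event has probability at most
$$2^J\sum_{g_I}\mathbb E_0[\Delta(g_I)]\,\sup_x\pi[G_I=g_I,\ x\in U]\le2^JA(7u\kappa T)^{|I|}v^{s-|I|}.$$

**Step 3: At least $s$ detections.** Fix the true components $g_1,\dots,g_J$. At most one of them is detected in each round. Let $\tau^*$ be the time of the $s$-th detection. For $|I|=s$, let $E_I$ be the event that $\tau^*\le T$ and $I$ is the set detected by time $\tau^*$. Under the true function, $E_I$ has probability
$$\mathbb E_0\Big[\mathbf 1_{E_I}\prod_{i=1}^J\Lambda_{\tau^*}(g_i)\Big]\le2^J\,\mathbb E_0\Big[\mathbf 1_{E_I}\prod_{i\in I}\Lambda_{\tau^*}(g_i)\Big]=2^J\,\mathbb E_0\Big[\mathbf 1_{E_I}\prod_{i\in I}\Lambda_T(g_i)\Big]\le2^J\,\mathbb E_0[\Delta(g_I)],$$
where the equality is optional stopping. The last expression depends only on $g_I$. By (5) and (8), its prior average is at most $2^JA(7u\kappa T)^s$.

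Summing the bounds of Steps 2 and 3 over the at most $2^J$ sets $I$ proves the lemma. ∎

*Proof of Theorem 1.* We may assume that $T\le T^*$. The balls $D_i=\mathbb B(o+\xi n_i,3\eta)$ are disjoint, since $\|n_i-n_j\|\ge\sqrt2$ for $i\ne j$ and $6\eta<\xi$.

Replace each $g_{Z_i}$ by $g_{Z_i}\mathbf 1_{D_i}$ in the sampled function, keeping the target $U$. By Lemma 3, this changes the function by $O(\epsilon w^{2d})$ uniformly. By (13), the KL divergence between the two histories is $O(T\epsilon^2w^{4d}/\sigma^2)=O(w^{3d})$. Pinsker's inequality then shows that $\mathbb P[x^{(T)}\in U]$ changes by $O(w^d)$.

Lemma 1 applies to the truncated components, with the parameters of Lemma 4. The prior-averaged success probability is therefore at most
$$C\big(Tw^d\epsilon^2/\sigma^2+w\big)^d+Cw^d.$$
Substituting $w^d=\Theta(1/M)$ completes the proof. ∎

### 4.3 Robust Setting – Side Information

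*Proof of Lemma 2.* Let $\mathcal H$ be the given set of instances. Call $(I,g_I)$ *heavy* if
$$\pi[G_I=g_I\mid\mathcal H]\ge(\lambda u)^{|I|}.$$
The empty pair is heavy. By (5), no pair with $|I|=s$ is heavy, since $LAu^s<(\lambda u)^s$. Among heavy pairs with $|I|<s$, choose one with $j=|I|$ largest. Let $\pi'$ be $\pi$ conditioned on $\mathcal H$ and on $G_I=g_I$.

No pair of size $j+1$ is heavy, so
$$\pi'[G_i=g]\le\lambda u\qquad\text{for all }i\notin I,\ g\in\mathcal G_i.\tag{9}$$
In addition, (6) gives, for every $x$,
$$\pi'[x\in U]\le\frac{LAu^jv^{s-j}}{(\lambda u)^j}\le(\lambda v)^{s-j}\le\frac16.\tag{10}$$

We compare two joint laws of instance and history, both drawing the instance from $\pi'$. Under $\mathbb P$, the algorithm samples that instance. Under $\mathbb Q$, it samples the fixed function $b+\sum_{i\in I}g_i$, so the history is independent of the instance. By (13), Cauchy–Schwarz, (9) and (4),
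$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac1{2\sigma^2}\sum_{t=1}^T\mathbb E_{\mathbb Q}\Big[\Big(\sum_{i\notin I}G_i(x_t)\Big)^2\Big]\le J^2\lambda u\kappa T.$$
The event $x^{(T)}\notin U$ has probability at most $\delta$ under $\mathbb P$, and at least $\frac56$ under $\mathbb Q$ by (10). Data processing gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\tfrac56\log\tfrac1\delta-\log2\ge\tfrac15\log\tfrac1\delta.\qquad∎$$

*Proof of Theorem 2.* Under the prior of Section 4.1, some hint value has probability at least $1/L$. Run the algorithm with that value, and apply Lemma 2 with the parameters of Lemma 4. Here $\lambda=O(L^{1/d})$, so $\lambda w\le\frac16$ for $L\le cM$. Since $u\kappa=\Theta(1/T^*)$, the theorem follows. ∎

### 4.4 Robust Setting – Upper Bound

The hint will name a cube of diameter about $L^{-1/d}$ or less that contains a robust maximizer. The $\xi$-balls centered in this cube differ only within a shell of comparable thickness, so only that shell needs to be explored. Most of the work goes into avoiding logarithmic losses.

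For an integer $m$, cut each coordinate at the points $\frac12(1-\cos\frac{j\pi}m)$, using half-open intervals except for the last. This partitions $D$ into $m^d$ *cells* of diameter at most $h=\frac{\pi\sqrt d}{2m}$. Each cell has mass $m^{-d}$ under the measure $\mu$ with density
$$\omega(z)=\prod_{i=1}^d\frac1{\pi\sqrt{z_i(1-z_i)}}$$
on $D$, and zero elsewhere. The non-uniform cells are used to handle the SE kernel.

Any sphere meets $O(m^{d-1})$ cells. To see this, fix an orthant about its center. Divide the grid into at most $dm^{d-1}$ diagonal chains running in the direction of that orthant. Within the orthant, the distance to the center strictly increases from each cell of a chain to the later ones, so the sphere meets at most one cell per chain.

The next lemma is proved in Appendix B. Each use of it draws fresh samples.

**Lemma 5** *(Local Estimation).* *For some $m=\Theta(M^{1/d})$, every $f\in\mathcal F_k(B)$ has a surrogate $\tilde f$ with $\sup_D|\tilde f-f|\le\epsilon/8$ and the following properties. Let $a>0$, $\beta\in(0,\frac12]$ and $N(a)=\sigma^2/a^2+(\log(B/\epsilon))^d$.*

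1. *With $O(N(a)\log\frac1\beta)$ samples, one can estimate $\tilde f$ uniformly on a given cell to accuracy $a$, with failure probability at most $\beta$.*
2. *With $O(nN(a)\log\frac1\beta)$ samples, one can estimate the infimum of $\tilde f$ on a given union of $n$ cells to accuracy $a$, and find a point attaining it to within $a$, with failure probability at most $\beta$. The same holds for the supremum.*

Write $S(x,t)=\{z:|\|z-x\|-\xi|\le t\}$ for a shell, and $|E|$ for Lebesgue measure.

**Lemma 6** *(Partition).* *There is a constant $C_2\ge1$ such that, for every $q\in(0,\xi/16]$, the domain can be partitioned into at most $C_2q^{-d}$ cubes with the following property. Each cube $Q$, with center $x_Q$ and diameter $\rho$, satisfies $\rho\le q$ and*
$$\mu(E)\le q^{4/5}|E|^{1/5}\qquad\text{for all measurable }E\subseteq S(x_Q,2\rho).\tag{11}$$

*Proof.* Let $\Gamma_t(x)=\int_{S(x,t)}\omega^{5/4}$. By Hölder's inequality, (11) follows from $\Gamma_{2\rho}(x_Q)\le q$. Start from the dyadic cubes with diameter in $(q/2,q]$, and repeatedly split each cube that violates this inequality into $2^d$ subcubes. On a violating cube, $\Gamma_{3\rho}>q$ everywhere.

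The function $\Gamma_{3\rho}$ is an integral, over radii in $[\xi-3\rho,\xi+3\rho]$, of convolutions of $\omega^{5/4}$ with spherical surface measure. The function $\omega^{5/4}$ is compactly supported and lies in $L^{3/2}$. For $d\ge2$, the spherical averaging theorem (Appendix A) and Minkowski's inequality give $\|\Gamma_{3\rho}\|_{L^\alpha}\le C\rho$ with $\alpha=d+1$. For $d=1$, a sphere consists of two points, and the same bound holds with $\alpha=\frac32$.

By Markov's inequality, at most $C\rho^{-d}(\rho/q)^\alpha$ cubes of diameter $\rho$ are split. Since $\alpha>d$, the process terminates, and these counts sum to $O(q^{-d})$. ∎

Fix $q$ with
$$M^{-1/d}(\log M)^5\le q\le\xi/16,\tag{12}$$
and fix a cube $Q$ from Lemma 6. Call a cell a *shell cell* if it meets $S(x_Q,\rho)$. For $x\in Q$, let $H(x)$ be the infimum of $\tilde f$ on the part of $\mathbb B(x,\xi)$ covered by shell cells. This part is nonempty because $\xi<\frac12$, so $|H|\le2B$.

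Every other cell lies inside all of the balls $\mathbb B(x,\xi)$, $x\in Q$, or outside all of them. On $Q$, the robust objective $\tilde F$ of $\tilde f$ is therefore the minimum of $H$ and a constant (possibly $+\infty$). A point that maximizes $H$ on $Q$ to a given accuracy thus maximizes $\tilde F$ on $Q$ to the same accuracy.

**Lemma 7** *(Threshold Test).* *Given $\vartheta\in\mathbb R$, $a>0$ and $\beta\in(0,\frac12]$, there is a procedure that always uses $O(qMN(a)\log\frac1\beta)$ samples and has the following guarantee. With probability at least $1-\beta$, it either returns $x\in Q$ with $H(x)\ge\vartheta-a$, or correctly reports that $\sup_QH\le\vartheta+a$.*

*Proof.* **Groups.** In each shell cell, pick a point $x_Q+te$ of $S(x_Q,\rho)$, where $\|e\|=1$. Label the cell by $(e,(t-\xi)/\rho)\in[-1,1]^{d+1}$.

The *levels* are the integers $\ell\ge0$ with $\rho2^{-\ell}\ge h$. A level-$\ell$ *group* is the union of the cells whose labels lie in a given half-open dyadic cube of side $2^{-\ell}$, provided that there is such a cell. The groups are nested, and there are $O(2^{(d+1)\ell})$ of them at level $\ell$.

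For $x\in Q$ and $t\ge\xi/2$, let $\phi_x(e,t)=\|x_Q+te-x\|$. We have $\phi_x^2=t^2-2t\langle e,x-x_Q\rangle+\|x-x_Q\|^2$ and $|\phi_x-t|\le\rho\le t/8$. It follows that
$$\tfrac12\le\partial_t\phi_x\le1,\qquad|\phi_x(e,t)-\phi_x(e',t)|\le2\rho\|e-e'\|.$$
Since cells have diameter at most $h$, the distance to any fixed $x\in Q$ varies by at most $C_3\rho2^{-\ell}$ over a level-$\ell$ group, for a constant $C_3$. All groups lie in $S(x_Q,2\rho)$.

**Procedure.** Start with the candidate set $\mathcal X=Q$. At level $0$, examine all groups. At each later level, examine the subgroups of the groups left pending at the previous level. Each level has three steps.

1. Estimate the infimum of $\tilde f$ on each examined group to accuracy $a$, with failure probability $c\beta2^{-(d+2)\ell}$. Call the group *low* if the estimate is below $\vartheta$.
2. Remove from $\mathcal X$ every $x$ for which $\mathbb B(x,\xi)$ contains a whole low group.
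3. Leave a low group *pending* if it meets $\mathbb B(x,\xi)$ for some remaining $x\in\mathcal X$.

Call a cell *unresolved* if it lies in a pending group of the last level. If $\rho<h$, there are no levels, and all shell cells are unresolved. Estimate $\tilde f$ on each unresolved cell to accuracy $a$, with failure probability $\beta/(2m^d)$.

Return any $x\in\mathcal X$ for which these estimates are at least $\vartheta$ throughout the unresolved part of $\mathbb B(x,\xi)$. If there is none, report that $\sup_QH\le\vartheta+a$.

**Correctness.** For small $c$, all estimates are accurate with probability at least $1-\beta$. In that case, a point with $H(x)>\vartheta+a$ is never removed and passes the final check, so any report is correct.

Now suppose that $x$ is returned, and consider a shell cell meeting $\mathbb B(x,\xi)$. Since $x$ was never removed, each low group containing the cell was left pending. The cell is therefore either unresolved or contained in an examined group that was not low. In both cases $\tilde f\ge\vartheta-a$ on its intersection with the ball. Hence $H(x)\ge\vartheta-a$.

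**Sample count.** The following argument does not require accurate estimates. Let $E_\ell$ be the union of the pending groups at level $\ell$, and let $\mathcal X_\ell$ be the candidate set after that level. A pending group meets some candidate's ball and is contained in no candidate's ball. Therefore
$$|\operatorname{dist}(z,\mathcal X_\ell)-\xi|\le C_3\rho2^{-\ell}\qquad\text{for all }z\in E_\ell.$$
Along any ray from $x_Q$, beyond radius $\xi/2$, this distance equals $\inf_{x\in\mathcal X_\ell}\phi_x(e,t)$ and increases at rate at least $\frac12$. Integrating in polar coordinates gives $|E_\ell|=O(\rho2^{-\ell})$. By (11), the number of cells in $E_\ell$ is
$$m^d\mu(E_\ell)=O\big(Mq^{4/5}(\rho2^{-\ell})^{1/5}\big).$$

Similarly, (11) shows that level $0$ examines $O(qM)$ cells. Thus level $\ell$ examines $O(qM2^{-\ell/5})$ cells, at a cost of $O(N(a)(\ell+\log\frac1\beta))$ per cell. The sum over $\ell$ is within the claimed bound.

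At the last level, $\rho2^{-\ell}<2h$. By (12), the number of unresolved cells is then $O(Mq^{4/5}h^{1/5})=O(qM/\log M)$. The same bound holds if $\rho<h$: inequality (11) counts the cells contained in the shell, and only $O(m^{d-1})$ cells meet its two bounding spheres. Each unresolved cell costs $O(N(a)\log\frac M\beta)$ samples, which completes the proof. ∎

*Proof of Theorem 3.* We first maximize $H$ on one cube. Maintain an interval, initially $[-2B,2B]$, and a point $\hat x\in Q$. The invariant is that $H(\hat x)$ is at least the left endpoint and $\sup_QH$ is at most the right endpoint.

Apply Lemma 7 with $\vartheta$ the midpoint and $a$ a quarter of the length. If a point is returned, take it as $\hat x$ and move the left endpoint to $\vartheta-a$. Otherwise, move the right endpoint to $\vartheta+a$. Each test multiplies the length by $\frac34$. We stop when the length is at most $\epsilon/4$, which takes a fixed number $O(\log(B/\epsilon))$ of tests.

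The $j$-th test from the end has $a\ge c(4/3)^j\epsilon$, and we give it failure probability $\beta2^{-j}$. By (2), the total cost is
$$O\Big(qM\sum_j\Big[\Big(\frac9{16}\Big)^j\frac{\sigma^2}{\epsilon^2}+\Big(\log\frac B\epsilon\Big)^d\Big]\Big(j+\log\frac1\beta\Big)\Big)=O\Big(qT^*\log\frac1\beta\Big).$$
With probability at least $1-\beta$, the final point satisfies $\tilde F(\hat x)\ge\sup_Q\tilde F-\epsilon/4$.

If $(C_2/L)^{1/d}\le\xi/16$, take $q=(C_2/L)^{1/d}$. Then (12) holds and there are at most $L$ cubes. Let the hint name a cube containing a maximizer of $F$, and set $\beta=\delta$. Since $|\tilde F-F|\le\epsilon/8$, the output is $\epsilon/2$-optimal.

Otherwise $L=O(1)$, and we ignore the hint. Take $q=\xi/16$ and process all $O(1)$ cubes with $\beta=c\delta$. Then estimate $\tilde F$ at each output to accuracy $\epsilon/4$, with failure probability $c\delta$. For this, use Lemma 5(2) on the cells inside its ball, and Lemma 5(1) with a union bound on the $O(m^{d-1})$ cells meeting the boundary. The output with the best estimate has error at most $\frac\epsilon4+\frac\epsilon2+\frac\epsilon4=\epsilon$, and the cost is $O(T^*\log\frac1\delta)$. ∎

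### 4.5 Standard Setting

*Proof of Theorem 4.* Let $f=g_Z$, with $Z$ uniform on $w\mathbb Z^d\cap D$. By Lemma 3, every successful output lies in $U=\mathbb B(Z,Cw)$. Conditions (5)–(6) hold with $b=0$, $J=s=1$, $u=v=w^d$ and $A=O(1)$. Lemmas 1 and 2 then give the two lower bounds.

For the upper bounds, divide the cells into $L$ sets of at most $\lceil m^d/L\rceil$ cells. Let the hint name a set containing a maximizer, and apply Lemma 5(2) to it with $a=\epsilon/2$ and $\beta=\delta$. This bounds $T_{\rm std}(L,\delta)$, and (3) then bounds $T_{\rm std}(p)$. ∎

### 4.6 Comparison of Proof Techniques

- Cai and Scarlett use a two-instance inequality adapted from Kaufmann et al. (2016), in which the budget enters only through expected sample counts. No argument of that kind can prove Theorem 1 for $d\ge2$. Indeed, running a $\frac23$-successful algorithm with probability $\frac32p$ attains success probability $p$ with $O(pT^*)$ samples *in expectation*.
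- Lemma 1 is in the spirit of direct product theorems for decision trees (Nisan et al., 1998), including the martingale proofs of Drucker (2012). Those results concern independent inputs. Here the observations are noisy and the $d+1$ spikes are dependent, which is why Step 3 stops at the $d$-th detection.
- The choice of a maximal heavy pair in Lemma 2 is borrowed from communication complexity and cryptography (Göös et al., 2016; Coretti et al., 2018).

## 5 Conclusion

We have characterized the sample complexity of robust GP optimization at small success probabilities and with bounded side information. In both cases, the saving available in the robust problem is only the $d$-th root of that available in the standard problem.

A polylogarithmic gap remains when $p$ is within a factor $(\log M)^{5d}$ of $1/M$. We have not determined the behavior for $p\ll1/M$ when $\nu\ge1$ or the kernel is SE. Other perturbation sets, and the computational cost of the shell search, are also left for future work.

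## Appendix A: Statements of Existing Results

**Bump functions** (Bull, 2011; Cai & Scarlett, 2021, Lemma 4). Let $\chi_0(x)=\exp\big(1-\frac1{1-\|x\|^2}\big)\mathbf 1\{\|x\|<1\}$. For the Matérn kernel and $0<w\le1$, we have $\|\chi_0(\cdot/w)\|_k\le Cw^{-\nu}$.

**Universality** (Micchelli et al., 2006). For both kernels, the RKHS is dense in $C(D)$ under the uniform norm.

**Extension.** Every $f\in\mathcal F_k(B)$ extends to $\mathbb R^d$ with the same RKHS norm. For the Matérn kernel, the Fourier transform of this extension satisfies $\int|\hat f(\zeta)|^2(1+\|\zeta\|^2)^{\nu+d/2}d\zeta\le CB^2$.

**Spherical averaging** (Strichartz, 1970; Littman, 1973). For $d\ge2$, convolution with surface measure on the unit sphere is bounded from $L^{(d+1)/d}(\mathbb R^d)$ to $L^{d+1}(\mathbb R^d)$. By scaling, the bound is uniform over radii in $[\xi/2,2\xi]$.

**Chain rule.** The laws of an algorithm's history under two functions $f$ and $f'$ satisfy
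$$\mathrm{KL}(\mathbb P_f\|\mathbb P_{f'})=\frac1{2\sigma^2}\sum_{t=1}^T\mathbb E_f\big[(f(x_t)-f'(x_t))^2\big].\tag{13}$$

## Appendix B: Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma 3 (Spikes)

For the Matérn kernel, take $g_z(x)=2\epsilon\chi_0((x-z)/w)$ with $w=C(\epsilon/B)^{1/\nu}$.

For the SE kernel, we use a localized polynomial, as Iwazaki (2026) does on the sphere. For odd $n\ge3$, the function $P(t)=\sin(n\arcsin t)/(nt)$ is, up to sign, the $n$-th Chebyshev polynomial divided by $nt$. It is a polynomial with $P(0)=1$ and $|P(t)|\le\min\{1,1/(n|t|)\}$ on $[-1,1]$. The absolute values of its coefficients sum to at most $3^n$. Set $w=1/n$ and
$$g_z(x)=2\epsilon\,e^{(\|z\|^2-\|x\|^2)/(2l^2)}\prod_{i=1}^dP(x_i-z_i)^{2d}.$$
The pointwise claims follow from the bounds on $P$.

Expanding $e^{\langle x,x'\rangle/l^2}$ in the kernel shows that, for a multi-index $\mathbf j$, the function $x^{\mathbf j}e^{-\|x\|^2/(2l^2)}$ has RKHS norm at most $l^{|\mathbf j|}\sqrt{\mathbf j!}$. The product above has degree at most $2d^2n$ in $x$, and the absolute values of its coefficients sum to at most $6^{2d^2n}$. Hence $\|g_z\|_k\le\epsilon e^{Cn\log n}$. This is at most $B/(d+2)$ for an odd $n=\Theta(M^{1/d})$ with a small enough implied constant. ∎

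### B.2 Proof of Lemma 5 (Local Estimation)

We construct $\tilde f$ so that, on each cell,
$$\tilde f=\sum_jf(z_j)\varphi_j,\qquad\sum_j\sqrt{\bar\varphi_j}\le C.\tag{14}$$
Here the nodes $z_j\in D$ and the functions $\varphi_j$ do not depend on $f$, there are $O((\log(B/\epsilon))^d)$ nodes, and $\bar\varphi_j$ is the supremum of $|\varphi_j|$ on the cell.

**Matérn kernel.** We use local polynomials, as in smooth bandits (Liu et al., 2021). Split the Fourier transform of $f$ at $\|\zeta\|=m$. By Cauchy–Schwarz, the high-frequency part is bounded by $CBm^{-\nu}$. The derivatives of order $\lfloor\nu\rfloor+1$ of the low-frequency part are bounded by $CBm^{\lfloor\nu\rfloor+1-\nu}$.

Take a cube of side $\pi/(2m)$ in $D$ containing the cell. By Taylor's theorem, $f$ is within $CBm^{-\nu}$ of a polynomial of degree $\lfloor\nu\rfloor$ on this cube. Let $\tilde f$ be the tensor Lagrange interpolant of $f$ at a fixed grid of $(\lfloor\nu\rfloor+1)^d$ nodes, rescaled to the cube. Then (14) holds. Since the interpolant reproduces the polynomial, its error is $O(Bm^{-\nu})$, which is at most $\epsilon/8$ for a suitable $m=\Theta(M^{1/d})$.

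**SE kernel.** By the reproducing property, directional derivatives of $f$ of order $m$ are bounded by $Bl^{-m}\sqrt{(2m-1)!!}\le B(\sqrt2/l)^m\sqrt{m!}$. On $D$, the function $f$ is therefore within $B(\sqrt{2d}/l)^m/\sqrt{m!}$ of a polynomial of degree less than $m$. Under the substitution $x_i=\frac12(1-\cos\theta_i)$, this polynomial becomes trigonometric, and the cells become cubes of side $\pi/m$.

We use a smooth de la Vallée Poussin operator. Let $\chi$ be smooth and even, equal to $1$ on $[-1,1]$, and zero outside $[-2,2]$. Put
$$V(t)=\frac1{4m}\sum_{j\in\mathbb Z}\chi(j/m)e^{\mathrm ijt}.$$
Poisson summation gives $|V(t)|\le C(1+m\operatorname{dist}(t,2\pi\mathbb Z))^{-4}$. In the $\theta$ variables, define
$$\tilde f(\theta)=\sum_{t\in\frac\pi{2m}\{0,\dots,4m-1\}^d}f(t)\prod_{i=1}^dV(\theta_i-t_i).$$
The decay of $V$ gives (14), with $(4m)^d$ nodes. By discrete orthogonality, the operator reproduces trigonometric polynomials of degree less than $m$ in each variable. Its error is thus $O\big(B(\sqrt{2d}/l)^m/\sqrt{m!}\big)$, which is at most $\epsilon/8$ for a suitable $m=\Theta(M^{1/d})$.

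**Part 1.** Sample each node $\lceil R\bar\varphi_j\rceil$ times, and substitute the sample means into (14). The uniform error on the cell is at most $\sum_j\bar\varphi_j|\bar e_j|$, where $\bar e_j$ is the average noise at $z_j$. By the triangle inequality, this sum has sub-Gaussian norm at most
$$C\sigma\sum_j\sqrt{\bar\varphi_j/R}=O(\sigma/\sqrt R).$$
Taking $R=C(\sigma^2/a^2)\log\frac1\beta$ gives the required accuracy. Since $\sum_j\bar\varphi_j=O(1)$, the sample count is $O(R)$ plus the number of nodes.

**Part 2.** We apply median elimination (Even-Dar et al., 2006) to the cells. In round $i=1,2,\dots$, use Part 1 on every remaining cell, with accuracy $a_i=(3/4)^ia/12$ and failure probability $\beta_i=2^{-i}\beta/6$. Keep the half with the smallest estimated infima, rounding up, and stop when one cell remains.

The smallest true infimum rises by at most $2a_i$ in round $i$, unless the estimate for the best cell fails or the estimates for all retained cells fail. By Markov's inequality, these events have total probability at most $3\beta_i$. With probability at least $1-\beta/2$, the infimum on the last cell is therefore within $a/2$ of the overall infimum.

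One more use of Part 1, with accuracy $a/8$ and failure probability $\beta/2$, gives the required estimate and point. The total cost is
$$O\Big(\sum_{i\ge1}n2^{-i}\Big(\frac{16}9\Big)^iN(a)\Big(i+\log\frac1\beta\Big)\Big)=O\Big(nN(a)\log\frac1\beta\Big).$$
Negating the observations gives the statement for suprema. ∎
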